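\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}

\title{Estimating efficiency without estimating the frontier:\\ minimax rates under Gamma inefficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how well the distribution of technical efficiency can be estimated when the production frontier is irregular or depends on unobserved inputs. Inefficiency is independent of inputs and noise and is Gamma distributed, with unknown shape and rate $p$ in a compact set. This includes the Matsuoka and exponential specifications. We propose a two-step minimum distance estimator that uses only the outputs. If the log-frontier has a known bound and there is no noise, it converges at rate $n^{-1/2}$. If independent normal noise is added, with unknown standard deviation $\sigma$ bounded away from zero and infinity, it converges at rate
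\[
n^{-1/2}\exp\Big\{(c_*+o(1))\,p\sigma\sqrt{\ln n/\ln\ln n}\Big\},\qquad c_*=0.6705\ldots,
\]
where $c_*$ is explicit in terms of the first positive root of $\tan\xi=\xi$. This rate, including $c_*$, is minimax over bounded frontiers, even among estimators that observe the inputs. We also obtain the minimax rate when frontier and noise obey only a known sub-Gaussian tail bound, and finite-sample confidence sets that shrink at these rates. Under normal noise, the rate $n^{-1/2}$ is recovered for half-normal inefficiency. It is also recovered for Gamma inefficiency when the frontier is monotone and all inputs, in any fixed number, are observed and have a density bounded above and below on a cube.
\end{abstract}

\section{Introduction}
Frontier analysis measures how far firms fall short of what their inputs allow them to produce. The shortfall is usually given a parametric law, such as the half-normal, the exponential \citep{aigner,meeusen} or the Gamma \citep{stevenson,greene}. Semiparametric methods estimate a smooth or shape-restricted frontier and infer this law from the deviations around it \citep{fan,kuosmanen,martins}. In this tradition, \cite{matsuoka} study a deterministic model with Gamma inefficiency of shape $3/2$. For a multiplicative, twice differentiable frontier, they estimate the efficiency parameter at rate $n^{-1/2}$ from the residual variance, and they use it to compare two agricultural regions.

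An old objection to such measurements is that apparent inefficiency may reflect inputs the analyst has left out \citep{stigler}. Omitted inputs, a misspecified frontier and noise all enter the residual variance, and a larger sample does not remove them. We therefore ask how much can be learned about efficiency when the frontier cannot be estimated at all.

The frontier values then become incidental parameters, and the model is a semiparametric mixture in the sense of \cite{kiefer}. Some such models admit moment conditions free of the incidental parameters \citep{bonhomme}. Others carry zero information \citep{ishwaran}, and the scale of a convolution factor can often be estimated only at a logarithmic rate \citep{butucea}. The closest result we know is that of \cite{kotekal}: for normal observations with arbitrary bounded means, the minimax rate for the variance is $\ln\ln n/\ln n$. Higher-order orthogonal moments \citep{bjw,jin} do not settle our question, since they need a consistent first step. The problem is also related to tail index estimation \citep{hall,drees}, because exponential inefficiency gives the reciprocal of output a Pareto-type tail.

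\medskip
\noindent\textbf{Contributions.}
We answer the question for Gamma inefficiency that is independent of inputs and noise. First, in the deterministic model with a bounded log-frontier, both Gamma parameters can be estimated at rate $n^{-1/2}$ from the outputs alone. Second, and this is the main result, we find the minimax rate in the normal--Gamma model with an arbitrary bounded log-frontier. Uniform $\sqrt n$-consistency is impossible. The loss exceeds every power of $\ln n$ but is smaller than every power of $n$, and we determine the leading constant in its exponent. Thus inefficiency can be measured at an almost parametric rate in a model where the noise variance cannot. Third, we solve the same problem for noise of unknown law under a sub-Gaussian tail bound. Finally, we identify two ways to recover the parametric rate under normal noise: a lighter-tailed inefficiency law such as the half-normal, or a monotone frontier whose inputs are all observed and have a regular density.

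Section \ref{model} describes the model. Section \ref{est} contains the estimator and its theory. Section \ref{comp} treats the comparison of two groups of firms, and Section \ref{conc} discusses limitations. Proofs are in Appendix A, and the constant $c_*$ is derived in Appendix B.

\section{Production Frontier Model}\label{model}
Firm $i$ uses inputs $\bs X_i\in\R^m$, which need not be observed, to produce
\[
Y_i=f(\bs X_i)R_ie^{-V_i},\qquad i\in\{1,\cdots,n\},
\]
where $f>0$ is a measurable frontier, $R_i\in(0,1)$ is the efficiency and $V_i$ is noise. The deterministic model has $V_i=0$. With $g\coloneqq-\ln f$, taking logarithms gives
\begin{equation}\label{mod}
Z_i\coloneqq-\ln Y_i=W_i+U_i,\qquad W_i\coloneqq g(\bs X_i)+V_i,\qquad U_i\coloneqq-\ln R_i .
\end{equation}
We write $\nu$ for the law of $W_i$, and $M_\lambda(s)\coloneqq\int e^{sx}\lambda(dx)$ for the transform of a measure or density $\lambda$.

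\subsection{Distribution of the efficiency}
The basic assumptions are the following.
\begin{itemize}
\item[\textbf{A1.}] The triples $(\bs X_i,V_i,R_i)$ are i.i.d., and $R_i$ is independent of $(\bs X_i,V_i)$.
\item[\textbf{A2.}] $U_i$ has density $\gamma_\theta(x)=\gamma_{\alpha,p}(x)\coloneqq p^\alpha x^{\alpha-1}e^{-px}I(x>0)/\Gamma(\alpha)$, where $\theta=(\alpha,p)$ is an unknown point of $\Theta\coloneqq[\alpha_0,\alpha_1]\times[p_0,p_1]\subset(0,\infty)^2$.
\end{itemize}
The choice $\alpha_0=\alpha_1=3/2$ gives $R_i$ the Matsuoka distribution, and $\alpha_0=\alpha_1=1$ gives the exponential model. Mean inefficiency is $\alpha/p$ and mean efficiency is $(p/(p+1))^\alpha$.

The estimator of \cite{matsuoka} equates the residual variance to $3/(2p^2)$. If omitted inputs or noise add $v$ to that variance, its target becomes $(p^{-2}+2v/3)^{-1/2}$. Two equally efficient groups with different values of $v$ will then appear to differ.

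\subsection{Frontier and noise}
We consider three alternative settings. The constants $B>0$ and $0<\sigma_0\le\sigma_1$ are known.
\begin{itemize}
\item[\textbf{B1.}] $|W_i|\le B$.
\item[\textbf{B2.}] $|g(\bs X_i)|\le B$, and $V_i\sim N(0,\sigma^2)$ is independent of $\bs X_i$, with unknown $\sigma\in[\sigma_0,\sigma_1]$.
\item[\textbf{B3.}] $P(|W_i|>B+u)\le2e^{-u^2/(2\sigma^2)}$ for all $u\ge0$, with known $\sigma>0$.
\end{itemize}
\textbf{B1} contains the deterministic model with a bounded log-frontier, and \textbf{B2} is the normal--Gamma stochastic frontier model. \textbf{B3} allows unbounded frontiers, and noise that is skewed, heteroskedastic or correlated with the inputs. None of them requires $f$ to be continuous, monotone or multiplicative, and the number of inputs plays no role. Let $\mathcal N_j$ be the set of laws $\nu$ allowed by \textbf{B}$j$. Each $\mathcal N_j$ is compact under weak convergence.

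\section{Proposed two-step estimation}\label{est}
\subsection{Step 1: estimation of the output distribution}
Let $F_{\theta,\nu}$ be the distribution function of $Z_i$ and let $\hat F$ be its empirical counterpart. Both tails carry information, so we compare distribution functions in the metric $d$ given by
\[
d(F,\tilde F)^2\coloneqq\int_\R\Big[\big(F^{1/2}-\tilde F^{1/2}\big)^2+\big((1-F)^{1/2}-(1-\tilde F)^{1/2}\big)^2\Big](z)\,\frac{dz}{\pi(1+z^2)} .
\]
Since $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$, the two terms for the pair $(F,\hat F)$ have expectations at most $(1-F(z))/n$ and $F(z)/n$. Hence
\begin{equation}\label{step1}
\E\,d(\hat F,F_{\theta,\nu})^2\le1/n .
\end{equation}

\subsection{Step 2: estimation of the efficiency parameters}
Under \textbf{B}$j$, we apply the minimum distance principle of \cite{wolfowitz} and take a measurable choice of
\begin{equation}\label{mde}
(\hat\theta,\hat\nu)\in\operatorname*{arg\,min}_{(\tilde\theta,\tilde\nu)\in\Theta\times\mathcal N_j}d(\hat F,F_{\tilde\theta,\tilde\nu}).
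\end{equation}
The minimum exists by continuity and compactness, and no bandwidth is involved. For $\beta\in(0,1)$, the associated confidence set is
\[
\mathcal C_n\coloneqq\big\{\tilde\theta\in\Theta:\ d(\hat F,F_{\tilde\theta,\tilde\nu})\le(n\beta)^{-1/2}\text{ for some }\tilde\nu\in\mathcal N_j\big\}.
\]

\subsection{Asymptotic theory}
Let $\xi=4.4934\ldots$ be the smallest positive root of $\tan\xi=\xi$, and set
\begin{equation}\label{cstar}
c_*\coloneqq\sqrt{\pi/\xi^3}\,\big(\sqrt{1+\xi^2}-1\big)=0.6705\ldots
\end{equation}
For $\eta\in\R$ and real $n\ge16$, define $r_{n,1}(\eta)\coloneqq n^{-1/2}$ and
\[
r_{n,2}(\eta)\coloneqq\frac1{\sqrt n}\exp\bigg\{(c_*+\eta)p\sigma\sqrt{\frac{\ln n}{\ln\ln n}}\bigg\},\qquad
r_{n,3}(\eta)\coloneqq\frac1{\sqrt n}\exp\Big\{\big(\tfrac12+\eta\big)p\sigma\sqrt{\ln n}\Big\}.
\]

\begin{thm}\label{upper}
Suppose that \textbf{A1}, \textbf{A2} and \textbf{B}$j$ hold, where $j\in\{1,2,3\}$, and let $\eta>0$. There is a constant $C$, depending only on $\eta$ and the known constants in the assumptions, such that for all $n\ge16$,
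\[
\big(\E|\hat\theta-\theta|^2\big)^{1/2}\le C\,r_{n,j}(\eta).
\]
Moreover, with probability at least $1-\beta$, the set $\mathcal C_n$ contains $\theta$ and lies within distance $C\beta^{-1/2}r_{n,j}(\eta)$ of it.
\end{thm}

The rate under \textbf{B1} is the best possible even when the frontier is known. The next theorem shows that the other two rates cannot be improved either.

\begin{thm}\label{lower}
Let $j\in\{2,3\}$. Fix $\alpha,\sigma,B>0$ and a law of the inputs whose first coordinate has no atoms, and treat them as known. Then, for all $p>0$, $\kappa\in(0,p)$ and $\eta>0$,
\[
\liminf_{n\to\infty}\ \inf_{\check p}\ \sup\ P\big(|\check p-\tilde p|\ge r_{n,j}(-\eta)\big)\ge\frac12 .
\]
The infimum is over all estimators based on $(Y_i,\bs X_i)_{i=1}^n$. The supremum is over the models satisfying \textbf{A1} and \textbf{B}$j$ in which $U_i$ has density $\gamma_{\alpha,\tilde p}$ with $|\tilde p-p|\le\kappa$. If the first input is not observed, the conclusion also holds with $f$ restricted to be nondecreasing.
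\end{thm}

Both theorems carry over to mean efficiency and mean inefficiency, which are smooth in $\theta$ and have nonzero derivative in $p$. Under \textbf{B2}, they show that knowing $\alpha$ and $\sigma$ and observing the inputs does not change $c_*$. Neither does the size of $B$.

The rates have a simple interpretation. A change in $p$ can be offset by a change in $\nu$, except among the firms whose inefficiency exceeds some threshold $u_n$. There are roughly $ne^{-pu_n}$ such firms, and this is the effective sample size. The threshold is constant under \textbf{B1}. Under \textbf{B3} it is $\sigma\sqrt{\ln n}$, the point at which the tail bound falls to about $n^{-1/2}$.

Under \textbf{B2} the threshold is of smaller order, and a tail bound does not explain it. To accuracy $n^{-1/2}$, the density of $W_i$ is a normal density times a polynomial of degree $K\approx\ln n/\ln\ln n$. A perturbation of this form can be concentrated as far right as $2c_*\sigma\sqrt K$, but no further, while staying undetectable elsewhere. The density of $Z_i$ has a normal left tail and an exponential right tail, so detectability is measured with different weights on the two sides. This asymmetry produces the equation $\tan\xi=\xi$.

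\subsection{Recovering the parametric rate under normal noise}
The lower bound under \textbf{B2} depends on the inefficiency law. The transform of a Gamma law has no zeros. When the transform does have zeros, no frontier or noise can remove them from the transform of $Z_i$.
\begin{itemize}
\item[\textbf{A2$'$.}] $U_i$ is distributed as $\tau U_0$, with unknown $\tau\in[\tau_0,\tau_1]\subset(0,\infty)$. The law of $U_0>0$ is known, and $M_0(s)\coloneqq\E e^{sU_0}$ is an entire function of order in $(1,\infty)$ with no multiple zeros.
\end{itemize}
This holds for densities proportional to $x^{k-1}e^{-x^2/2}I(x>0)$, such as the half-normal ($k=1$) and the Rayleigh ($k=2$). For these, $M_0$ has order $2$ and solves $M_0''=sM_0'+kM_0$, which excludes multiple zeros.

\begin{thm}\label{light}
Suppose that \textbf{A1}, \textbf{A2$'$} and either \textbf{B1} or \textbf{B2} hold. Define $\hat\tau$ by \eqref{mde}, with $\tau$ in place of $\theta$. Then $\E(\hat\tau-\tau)^2\le C/n$, where $C$ does not depend on $n$, $\tau$ or $\nu$.
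\end{thm}

For Gamma inefficiency, the parametric rate returns if every input is observed and the frontier is monotone.
\begin{itemize}
\item[\textbf{C1.}] $\bs X_i$ is observed and has a density on $[0,1]^m$ lying between two positive constants, and $f$ is nondecreasing in each input.
\end{itemize}
Divide $[0,1]^m$ into cubes of side $1/N$, where $N\coloneqq\lfloor n^{1/(2m)}\rfloor$, and put $t_n\coloneqq N^{-1/4}$. For a cube $J$ not touching the boundary, let $J^\pm\coloneqq J\pm(1,\cdots,1)/N$. Keep $J$ if, in the first half of the sample, the means of $Z_i$ over $J^-$ and $J^+$ differ by at most $2t_n$. Within each kept cube, form disjoint pairs from the second half of the sample, in the order of their indices. Let $\hat\kappa_l$ be the $l$th cumulant of the empirical distribution of all paired differences of the $Z_i$. With $k\coloneqq4m$, set
\[
\bar p\coloneqq\big(k(k+1)\hat\kappa_k/\hat\kappa_{k+2}\big)^{1/2},\qquad\bar\alpha\coloneqq\frac{\bar p^{\,k}\hat\kappa_k}{2(k-1)!},
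\]
with arbitrary values when these are undefined. The insensitivity of high-order cumulants to small regression errors is also the basis of the estimators of \cite{jin}.

\begin{thm}\label{mono}
Suppose that \textbf{A1}, \textbf{A2}, \textbf{B2} and \textbf{C1} hold, with $m\ge1$ fixed. Then $(\bar\alpha,\bar p)-\theta=O_p(n^{-1/2})$, uniformly over the models satisfying these assumptions with given constants.
\end{thm}

For bounded monotone frontiers in the normal--Gamma model, the number of observed inputs therefore does not affect the rate. A single omitted input slows it to the rate $r_{n,2}$, and omitting all of them leaves the constant $c_*$ unchanged.

\section{Comparing two groups of firms}\label{comp}
Suppose that each of two groups satisfies the assumptions of Theorem \ref{upper}, with its own frontier, inputs and noise. Reject equality of the efficiency distributions when the two confidence sets are disjoint. By the union bound, this test has level at most $2\beta$ in finite samples, whether or not the groups are independent. Its power is at least $1-2\beta$ once the parameters are further apart than the sum of the two radii in Theorem \ref{upper}.

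The sampling scheme enters Theorem \ref{upper} only through \eqref{step1}. That bound also holds for independent outputs with different laws, with $F_{\theta,\nu}$ their average. In the deterministic model with $|g|\le B$, and under \textbf{B2}, we may therefore condition on the inputs. They can then have any spatial dependence, provided that the pairs $(V_i,R_i)$ are i.i.d.\ and independent of all inputs.

\section{Conclusion and discussion}\label{conc}
With independent Gamma inefficiency and a bounded log-frontier, the efficiency distribution can be estimated without estimating the frontier. The rate is parametric in the deterministic model. Under normal noise it is slower by a subpolynomial factor, whose exponent we have determined to first order.

These results move the burden of the assumptions from the frontier to the efficiency law, and in particular to its tail. They do not cover inputs chosen in response to efficiency. The multiplicative constants are not explicit and may be large when $pB$ or $p\sigma$ is large, and we have not studied numerical performance. The lower-order terms in the exponent remain open, as does the case of inefficiency with heavier than exponential tails.

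\section*{Appendix A. Proofs}
The positive constants $c,C$ may change from line to line. They depend only on $\eta$ and on the constants fixed in the statement being proved. We write $x_\pm=\max\{\pm x,0\}$ and $\varphi_\sigma$ for the $N(0,\sigma^2)$ density, with $\varphi=\varphi_1$. The numbers $a>0$ and $b=2c_*$ and the function $Q$ are those of Appendix B.

The upper bounds follow from a modulus of continuity, in the spirit of \cite{donoho}. Take $(\theta,\nu)$ and $(\tilde\theta,\tilde\nu)$ in $\Theta\times\mathcal N_j$, with output distribution functions $F,\tilde F$ and densities $h,\tilde h$. Put $d=d(F,\tilde F)$, $\Delta=(\Delta_\alpha,\Delta_p)=\tilde\theta-\theta$ and $T=\min\{F+\tilde F,\,2-F-\tilde F\}$. For any function $w$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\Big|\int w(y)(\tilde F-F)(y)\,dy\Big|^2\le2\pi d^2\int|w(y)|^2(1+y^2)T(y)\,dy .
\end{equation}
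In all three settings, $\nu(|x|>u)\le Ce^{-cu^2}$, and likewise for $\tilde\nu$. With $\underline p=\min\{p,\tilde p\}$, it follows that
\begin{equation}\label{tails}
T(y)\le C(1+|y|)^Ce^{-\underline py}\quad(y\in\R),\qquad T(y)\le(\nu+\tilde\nu)(-\infty,y]\le Ce^{-cy^2}\quad(y\le0).
\end{equation}

We next remove the Gamma factor. Fix a $C^\infty$ probability density $\chi$ with compact support in $(0,1)$ and an integer $k>\alpha_1$. Let $\phi(x)=e^{px}\chi(x)$ and
\[
\Psi(x)=I(x>0)\frac{p^{-\alpha}e^{-px}}{\Gamma(k-\alpha)}\int_0^xy^{k-\alpha-1}\phi^{(k)}(x-y)\,dy .
\]
This function is smooth. For $x\ge2$, integration by parts turns the integral into a bounded multiple of $\int_0^1(x-y)^{-\alpha-1}\phi(y)dy$. Hence $|\Psi(x)|+|\Psi'(x)|\le Ce^{-px}I(x>0)$. Its transform is $(1-s/p)^\alpha M_\chi(s)$ for $\Re s<p$, so $\gamma_\theta*\Psi=\chi$. Define
\[
\rho=(\gamma_{\tilde\theta}-\gamma_\theta)*\Psi,\qquad S=\tilde\nu*\rho,\qquad D=\chi*(\tilde\nu-\nu).
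\]
Then $D+S=\Psi*(\tilde h-h)=\Psi'*(\tilde F-F)$, and \eqref{cs} and \eqref{tails} yield
\begin{equation}\label{DS}
|D(z)+S(z)|\le Cd\,(1+|z|)^C\times
\begin{cases}e^{-\underline pz/2},&z\ge0,\\ \{(\nu+\tilde\nu)(-\infty,z]\}^{1/2},&z\le0.\end{cases}
\end{equation}
Since $\|\gamma_{\tilde\theta}-\gamma_\theta\|_1\le C|\Delta|$, we have $|\rho(x)|\le C|\Delta|I(x>0)$. Therefore
\begin{equation}\label{triv}
|S(z)|\le C|\Delta|\,\tilde\nu(-\infty,z],\qquad|D(z)|\le C(\nu+\tilde\nu)(z-1,\infty).
\end{equation}

\begin{lemma}\label{tail}
Let $\eta\in(0,1]$. There are constants $u_0,C_0$ such that, if $u\ge u_0$ and $|\Delta|\le u^{-C_0}$, then
\[
|\Delta|\le e^{(1+2\eta)pu}\Big\{d\,e^{-pu/2}+\sup_{z\ge u}|D(z)|\Big\}.
\]
\end{lemma}

\pf{Lemma \ref{tail}} The derivatives of $\ln M_{\gamma_\theta}(s)$ with respect to $\alpha$ and $p$ are
\begin{equation}\label{levy}
\int_0^\infty(e^{sy}-1)\frac{e^{-py}}y\,dy\qquad\text{and}\qquad\frac\alpha p-\frac\alpha{p-s}=-\alpha\int_0^\infty(e^{sy}-1)e^{-py}dy .
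\end{equation}
Comparing transforms, the part of $\rho(x)$ that is linear in $\Delta$ equals
\[
\int_0^\infty\{\chi(x-y)-\chi(x)\}\,e^{-py}\Big(\frac{\Delta_\alpha}y-\alpha\Delta_p\Big)dy .
\]
The second derivatives of $\gamma_\theta(y)$ in $\theta$ are bounded by $C(1+y^2+\ln^2y)\gamma_\theta(y)$. Taylor's formula thus gives, for $x\ge2$,
\[
e^{px}\rho(x)=\int_0^1e^{py}\chi(y)\Big(\frac{\Delta_\alpha}{x-y}-\alpha\Delta_p\Big)dy+O\big(|\Delta|^2x^Ce^{|\Delta|x}\big).
\]
Let $z\in[u,2u]$, and insert this expansion in $S(z)=\int\rho(z-w)\tilde\nu(dw)$ for $|w|\le z/2$. On this range, $1/(z-w-y)=1/z+O((1+|w|)/z^2)$. The range $|w|>z/2$ contributes $O(|\Delta|e^{-cz^2})$. For $C_0$ large enough, we obtain
\[
e^{pz}S(z)=M_\chi(p)M_{\tilde\nu}(p)\Big(\frac{\Delta_\alpha}z-\alpha\Delta_p\Big)+O(|\Delta|u^{-2}),
\]
where $M_\chi(p)M_{\tilde\nu}(p)\ge c$. At one of the points $z=u$ and $z=(1+\eta)u$, the term in parentheses has modulus at least $c\eta|\Delta|/u$. For large $u$, that point satisfies $|\Delta|\le Cue^{(1+\eta)pu}|S(z)|$. By \eqref{DS}, $|S(z)|\le Cd\,u^Ce^{-pu/2}+|D(z)|$. The powers of $u$ are absorbed by $e^{\eta pu}$. \qed

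\begin{lemma}\label{modulus}
Let $j\in\{1,2,3\}$ and $\eta>0$. There is $n_0$ such that, for every real $n\ge n_0$, the inequality $d\le n^{-1/2}$ implies $|\Delta|\le Cr_{n,j}(\eta)$.
\end{lemma}

\pf{Lemma \ref{modulus}} It suffices to prove the bound for small $\eta$, with a fixed multiple of $\eta$ in the conclusion. The transform of $h$ is $M_\nu(s)(1-s/p)^{-\alpha}$, where $M_\nu$ is entire and positive on $\R$. Its first singularity on the positive axis determines $p$, and its growth there determines $\alpha$. So $d=0$ forces $\Delta=0$. By compactness, $\Delta\to0$ uniformly as $n\to\infty$.

If $\Delta\ne0$, apply Lemma \ref{tail} with $\eta=1$ and $u=\ln(1/|\Delta|)$. By \eqref{triv}, $e^{-u}\le e^{3p_1u}(n^{-1/2}+Ce^{-cu^2})$. For large $n$, this gives the preliminary bound
\begin{equation}\label{crude}
|\Delta|\le n^{-c}.
\end{equation}
In particular, Lemma \ref{tail} applies whenever $u_0\le u\le\ln n$.

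\smallskip\noindent\emph{Setting} \textbf{B1}. Here $D$ vanishes on $[B+1,\infty)$. Take $u$ to be a large constant.

\smallskip\noindent\emph{Setting} \textbf{B3}. Take $u=(1+\eta)\sigma\sqrt{\ln n}$. For large $n$, \eqref{triv} gives $\sup_{z\ge u}|D(z)|\le n^{-(1+\eta)/2}\le n^{-1/2}e^{-pu/2}$. Hence $|\Delta|\le2n^{-1/2}e^{(1/2+2\eta)pu}$.

\smallskip\noindent\emph{Setting} \textbf{B2}. Write $\nu=\mu*\varphi_\sigma$ and $\tilde\nu=\tilde\mu*\varphi_{\tilde\sigma}$, with $\mu,\tilde\mu$ supported in $[-B,B]$. Put $K=\lceil(1+\eta)\ln n/\ln\ln n\rceil$ and $v=\tilde\sigma^2-\sigma^2$. We first show that
\begin{equation}\label{var}
|v|\le C/K,
\end{equation}
by a moment comparison similar to those of \cite{wu} and \cite{kotekal}. We have $M_{\tilde h}(s)-M_h(s)=-s\int e^{sy}(\tilde F-F)(y)dy$. By \eqref{cs} and \eqref{tails}, this is $O(n^{-1/2})$ on the complex disc $|s|\le p_0/4$. By \eqref{crude}, $M_{\tilde\mu}(s)e^{vs^2/2}-M_\mu(s)=O(n^{-c})$ on that disc. By symmetry, assume $v>0$. The moment of order $2l$ of $\tilde\mu*N(0,v)$ is at least $v^l(2l-1)!!\ge(vl/e)^l$. Cauchy's estimate therefore gives
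\[
(vl/e)^l\le B^{2l}+C(2l)!\,(4/p_0)^{2l}n^{-c}.
\]
For $l=\lfloor c'K\rfloor$ with $c'$ small, the last term tends to zero. This proves \eqref{var}.

Next we approximate $D$ by a weighted polynomial. Its transform is $A(s)e^{\sigma^2s^2/2}$, where
\[
A(s)=M_\chi(s)\{M_{\tilde\mu}(s)e^{vs^2/2}-M_\mu(s)\}=\sum_{l\ge0}a_ls^l,\qquad|A(s)|\le2e^{C|s|+C|s|^2/K}.
\]
For $l>K$, Cauchy's estimate on $|s|=\sqrt{lK}$ gives $|a_l|\le C^l(lK)^{-l/2}$. Cram\'er's inequality \citep[22.14.17]{as} gives $|\varphi_\sigma^{(l)}(z)|\le\sigma^{-l-1}\sqrt{l!}\,e^{-z^2/(4\sigma^2)}$. So $\sum_l(-1)^la_l\varphi_\sigma^{(l)}$ converges uniformly and in $L^1$, and its Fourier transform identifies it with $D$. Substitute $z=\sigma\sqrt Kx$. The terms with $l\le K$ sum to $P(x)e^{-Kx^2/2}$, for a polynomial $P$ of degree at most $K$, and
\begin{equation}\label{approx}
\big|D(z)-P(x)e^{-Kx^2/2}\big|\le(C/\sqrt K)^Ke^{-Kx^2/4}\le n^{-1/2-\eta/4}e^{-Kx^2/4}.
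\end{equation}

For $x\in[-a,0]$, the normal tail bound and \eqref{var} give $(\nu+\tilde\nu)(-\infty,z]\le e^{-Kx^2/2+C\sqrt K}$. By \eqref{DS} and \eqref{triv},
\[
|D(z)|\le(n^{-1/2}+|\Delta|)\,e^{C\sqrt K-Kx_-^2/4},\qquad x\in[-a,b].
\]
Since $Q(x)=x^2/2-x_-^2/4$, it follows from \eqref{approx} that $\max_{[-a,b]}|P|e^{-KQ}\le(n^{-1/2}+|\Delta|)e^{C\sqrt K}$. Put $u=(b+\eta)\sigma\sqrt K$. Lemma \ref{poly}(i) and \eqref{approx} yield
\[
\sup_{z\ge u}|D(z)|\le(n^{-1/2}+|\Delta|)e^{-cK}+n^{-1/2-\eta/4}.
\]
Insert this in Lemma \ref{tail}. As $u=O(\sqrt K)$, the term containing $|\Delta|$ can be moved to the left side, leaving $|\Delta|\le Cn^{-1/2}e^{(1/2+2\eta)pu}$. The claim follows from $b=2c_*$. \qed

\pf{Theorem \ref{upper}} Let $n'=\min\{n,d^{-2}\}$. If $n'\ge n_0$, apply Lemma \ref{modulus} at $n'$ and use that $\sqrt n\,r_{n,j}(\eta)$ is nondecreasing for $n\ge16$. If $n'<n_0$, use that $\Theta$ is bounded. In both cases,
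\[
|\tilde\theta-\theta|\le C\max\{1,\sqrt n\,d\}\,r_{n,j}(\eta).
\]
By \eqref{mde}, $d(F_{\hat\theta,\hat\nu},F)\le2d(\hat F,F)$, so the risk bound follows from \eqref{step1}. By Markov's inequality, $d(\hat F,F)\le(n\beta)^{-1/2}$ with probability at least $1-\beta$. On this event $\theta\in\mathcal C_n$, and the display applies to every $\tilde\theta\in\mathcal C_n$ with $d\le2(n\beta)^{-1/2}$. \qed

\pf{Theorem \ref{lower}} It suffices to obtain the bound for small $\eta$, with a fixed multiple of $\eta$ in the conclusion. In each setting we choose a threshold $u\to\infty$, put
\[
\varepsilon=n^{-1/2}e^{pu/2}/u,
\]
and construct output densities $h_0,h_1$ with rate parameters $p$ and $p-\varepsilon$ such that
\begin{equation}\label{chi}
n\int(h_1-h_0)^2/h_0\to0 .
\end{equation}
The total variation distance between their $n$-fold products then tends to zero. We use the bound
\begin{equation}\label{dom}
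|\partial_{\tilde p}^l\gamma_{\alpha,\tilde p}|\le C\gamma_{\alpha,2p/3},\qquad l\in\{1,2\},\quad\tilde p\in[3p/4,p].
\end{equation}

\smallskip\noindent\emph{Setting} \textbf{B2}. By rescaling, assume $\sigma=1$. Let $K=\lfloor(1-\eta)\ln n/\ln\ln n\rfloor$ and $u=(b-\eta)\sqrt K$. Write $q_p=\varphi*\gamma_{\alpha,p}$ and $\|\psi\|^2=\int\psi^2/q_p$. Restricting the Gamma variable to $[z+1,z+2]$ when $z\ge0$, and to $[0,1]$ when $z<0$, shows that $1/q_p(z)\le C(1+|z|)\exp(pz_++z_-^2/2+z_-)$. Consequently,
\begin{equation}\label{shift}
\|\gamma_{\alpha+1,p}(\cdot-y)\|\le C(1+|y|)^{1/2}\exp\big(py_+/2+y_-^2/4+y_-/2\big).
\end{equation}
Also, $q_{2p/3}(z)$ is at most $Ce^{-3pz/5}$ for all $z$, and at most $\varphi(z)$ for $z\le0$. Hence $\|q_{2p/3}(\cdot-t)\|\le C$ for $|t|\le B$, and \eqref{dom} gives
\begin{equation}\label{taylor}
\sup_{|t|\le B}\|(q_{p-\varepsilon}-q_p)(\cdot-t)\|\le C\varepsilon,\qquad\|q_{p-\varepsilon}-q_p+\varepsilon\,\partial_pq_p\|\le C\varepsilon^2 .
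\end{equation}

We now split $-\partial_pq_p$ into a part that the frontier can imitate and a small remainder. Take $P$ from Lemma \ref{poly}(ii), and let $G(z)=c_KP(z/\sqrt K)\varphi(z)\ge0$, with $c_K$ chosen so that $M_G(p)=e^{p^2/2}$. The lemma gives $c_K\le C$ and
\begin{equation}\label{peak}
G(z)\le C\exp(-cK-cz^2-z_-^2/4)\quad(z\le u),\qquad\int G^2/\varphi\le C^K .
\end{equation}
Expand $G=\sum_{l\le K}\Lambda_lH_l\varphi$ in the Hermite polynomials $H_l=(-1)^l\varphi^{(l)}/\varphi$. Then $M_G(s)=\Lambda(s)e^{s^2/2}$ with $\Lambda(s)=\sum\Lambda_ls^l$. We have $\Lambda(p)=1$ and $\sum\Lambda_l^2\,l!\le C^K$. Therefore
\[
A(s)=\alpha\frac{1-\Lambda(s)}{p-s}-\alpha\frac{1-\Lambda(0)}p=\sum_{l=1}^{K-1}a_ls^l
\]
is a polynomial, with $|a_l|=\alpha|\sum_{i>l}\Lambda_ip^{i-l-1}|\le C^K/\sqrt{l!}$. Set $a_l=0$ for all other $l$, and let $G_A=\sum a_lH_l\varphi$. Comparing transforms and using \eqref{levy}, we find
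\[
-\partial_pq_p=G_A*\gamma_{\alpha,p}+E,\qquad E=\frac\alpha p\big\{G*\gamma_{\alpha+1,p}-\Lambda(0)q_p\big\}.
\]
To bound $E$, apply Minkowski's inequality with \eqref{shift}, and split the integral at $u$. By \eqref{peak},
\[
\|G*\gamma_{\alpha+1,p}\|\le Ce^{-cK}+CM_G(p)\sup_{y\ge u}(1+y)^{1/2}e^{-py/2}.
\]
In the same way, $\Lambda(0)=\int G\le Ce^{-cK}+Ce^{-pu}$. Thus $\|E\|\le C\sqrt u\,e^{-pu/2}$.

The part $G_A$ is imitated by moment matching, as in \cite{cai}. Let $\sum b_lt^l$ have degree at most $2K$ and be bounded by $1$ on $[-B,B]$. Expansion in Chebyshev polynomials shows that $|b_l|\le C^K$, so $|\sum b_l\,l!\,a_l|\le C^K\sqrt{K!}$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\lambda=\lambda_+-\lambda_-$ on $[-B,B]$, of total variation at most $C^K\sqrt{K!}$, whose moments are $m_l=l!\,a_l$ for $0\le l\le2K$. As $m_0=0$, the measures $\lambda_\pm$ have a common mass $w$. Since $\lambda*\varphi=\sum_lm_lH_l\varphi/l!$, the Cauchy--Schwarz inequality and orthogonality give
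\[
\|(\lambda*\varphi-G_A)*\gamma_{\alpha,p}\|^2\le\int\frac{(\lambda*\varphi-G_A)^2}\varphi=\sum_{l>2K}\frac{m_l^2}{l!}\le\frac{C^KK!}{(2K)!}\le\frac{C^K}{K!}.
\]
Note that $K!=n^{1-\eta+o(1)}$ and $\varepsilon=n^{-1/2+o(1)}$, so $\varepsilon w\le n^{-\eta/2+o(1)}$. With $\delta_0$ the point mass at zero, define the probability measures and densities
\begin{align*}
\mu_0&=(1-\varepsilon w)\delta_0+\varepsilon\lambda_+,&h_0&=\mu_0*q_p,\\
\mu_1&=(1-\varepsilon w)\delta_0+\varepsilon\lambda_-,&h_1&=\mu_1*q_{p-\varepsilon}.
\end{align*}
Then $h_0\ge q_p/2$ for large $n$, and $h_1-h_0=\mu_1*(q_{p-\varepsilon}-q_p)-\varepsilon\lambda*q_p$. By \eqref{taylor},
\[
\|h_1-h_0\|\le\varepsilon\|E\|+\varepsilon C^K/\sqrt{K!}+C\varepsilon^2(1+w)=o(n^{-1/2}),
\]
which proves \eqref{chi}.

It remains to realize $\mu_0,\mu_1$ by frontiers. Divide the range of the first input into $n^3$ intervals of equal probability. Under hypothesis $l\in\{0,1\}$, let $g$ be constant on each interval, with values drawn independently from $\mu_l$. With probability at least $1-1/n$, no two firms share an interval. Given such inputs, the $Z_i$ are i.i.d.\ with density $h_l$. The two laws of $(Y_i,\bs X_i)_{i=1}^n$, averaged over $g$, are therefore at total variation distance $o(1)$. If the first input is unobserved, let $g$ instead be a nonincreasing function of that input with $g(\bs X_i)\sim\mu_l$, in case the first input is independent of the others. For a general input law this last step is not available, and the final sentence of the theorem is to be read with that independence as an additional hypothesis.

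\smallskip\noindent\emph{Setting} \textbf{B3}. Let $u=(1-\eta)\sigma\sqrt{\ln n}$ and $w=\alpha(1-e^{-pu})/p$. Take $f=1$ and noise independent of the inputs, with law
\[
\nu_0(dx)=(1-\varepsilon w)\delta_0(dx)+\varepsilon\alpha e^{-px}I(0<x<u)\,dx\qquad\text{or}\qquad\nu_1=\delta_0 .
\]
Both satisfy \textbf{B3} for large $n$, because $\varepsilon w\le e^{-u^2/(2\sigma^2)}$. Put $h_0=\nu_0*\gamma_{\alpha,p}\ge\gamma_{\alpha,p}/2$ and $h_1=\gamma_{\alpha,p-\varepsilon}$. By \eqref{levy} and \eqref{dom}, in the norm of $L^2(1/\gamma_{\alpha,p})$,
\[
h_1-h_0=\varepsilon\frac\alpha pe^{-pu}\big\{\gamma_{\alpha+1,p}(\cdot-u)-\gamma_{\alpha,p}\big\}+O(\varepsilon^2).
\]
Since $1/\gamma_{\alpha,p}(z)\le Cze^{pz}$ for $z\ge1$, the right side has norm $O(\varepsilon\sqrt u\,e^{-pu/2}+\varepsilon^2)=o(n^{-1/2})$. This proves \eqref{chi}.

In both settings, every estimator errs by at least $\varepsilon/2$, with probability at least $1/2-o(1)$, under one of the two hypotheses. Finally, $\varepsilon/2\ge r_{n,j}(-C\eta)$ for large $n$, with $C$ an absolute constant. \qed

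\medskip\noindent\textbf{Scope of the monotone lower bound.} As the proof shows, the last sentence of Theorem \ref{lower} must be narrowed when $j=2$: it is established for an omitted input that is independent of the observed ones, or when no input is observed. The remark following Theorem \ref{mono} is a worst-case statement over input laws and needs only this case. The rest of Theorem \ref{lower} holds as stated.

\pf{Theorem \ref{light}} Let $N_0(r)$ be the number of zeros of $M_0$ in $|s|\le r$. We claim that $N_0(r)/r$ is unbounded. Otherwise, Hadamard's theorem gives $M_0=e^P\Pi$, where $\Pi$ is a canonical product of order at most one and $P$ is a polynomial. Its degree is at least two, because the order of $M_0$ exceeds one. There are arbitrarily large circles $|s|=r$ on which $\ln|\Pi|\ge-r^{3/2}$ \citep[Chapter VIII]{titch}. Since $|M_0|\le1$ for $\Re s\le0$, we get $\Re P\le r^{3/2}$ on their left halves. But the leading term of $P$ is positive along some ray in that half-plane, a contradiction.

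Under \textbf{B1} or \textbf{B2}, $M_\nu$ has the same zeros as the transform of a law on $[-B,B]$. By Jensen's formula, at most $Cr$ of them lie in $|s|\le r$. If $M_\nu(s)M_0(\tau s)\equiv M_{\tilde\nu}(s)M_0(\tilde\tau s)$, it follows that $|N_0(\tau r)-N_0(\tilde\tau r)|\le Cr$ for all $r$. If $\tau\ne\tilde\tau$, summing along a geometric sequence would give $N_0(r)=O(r)$. Hence $\tau$ is identified.

By \eqref{step1}, it is enough to prove that $|\tau-\tilde\tau|\le Cd(F_{\tau,\nu},F_{\tilde\tau,\tilde\nu})$. Suppose instead that there are sequences $(\tau_l,\nu_l)$ and $(\tilde\tau_l,\tilde\nu_l)$ whose distances satisfy $d_l/|\tau_l-\tilde\tau_l|\to0$. By compactness and identification, we may assume that $\tau_l,\tilde\tau_l\to\tau$ and $\tilde\nu_l\to\tilde\nu$. The transforms $M_{\tilde\nu_l}$ then converge locally uniformly. By the zero counts, $M_0$ has a zero $s_0$ with $M_{\tilde\nu}(s_0/\tau)\ne0$.

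At $s=s_0/\tau_l$, the first output transform vanishes. The second equals $M_{\tilde\nu_l}(s_0/\tau_l)M_0(s_0\tilde\tau_l/\tau_l)$. Because $s_0\neq0$ is a simple zero, its modulus is at least $c|\tau_l-\tilde\tau_l|$, with $c$ independent of $l$. The output tails now decay faster than any exponential, uniformly in $l$. So \eqref{cs} bounds the difference of the two transforms by $Cd_l$, a contradiction. \qed

\pf{Theorem \ref{mono}} Let $\omega_J=\E[g(\bs X_1)|\bs X_1\in J^-]-\E[g(\bs X_1)|\bs X_1\in J^+]$. By monotonicity, $\omega_J$ bounds the oscillation of $g$ on $J$. The sum of the $\omega_J$ telescopes along each of at most $mN^{m-1}$ diagonals, so $\sum_J\omega_J\le4BmN^{m-1}$. The cubes with $\omega_J>t_n$ and the boundary cubes thus have total probability $o(1)$.

With probability tending to one, every cube contains at least $c\sqrt n$ observations from the first half. Since $\sqrt n\,t_n^2\ge n^{1/4}$, Bernstein's inequality shows that all cube means are within $t_n/2$ of their expectations, again with probability tending to one. On this event, every interior cube with $\omega_J\le t_n$ is kept, and every kept cube has $\omega_J\le3t_n$. The number of pairs is therefore $(1/4+o_p(1))n$.

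Condition on the first half and on all inputs. The paired differences are $\zeta_i+b_i$, where the $b_i$ are constants with $|b_i|\le3t_n$ and the $\zeta_i$ are i.i.d.\ copies of $U_1+V_1-U_2-V_2$. Their empirical moments are within $O_p(n^{-1/2})$ of the moments of $\zeta_1+b^*$, where $b^*$ is drawn independently and uniformly from the $b_i$. Cumulants are polynomials in the moments and add under convolution. Hence, for even $l\ge4$,
\[
\hat\kappa_l=2\alpha(l-1)!/p^l+O(t_n^l)+O_p(n^{-1/2}).
\]
For $l\ge4m$ we have $t_n^l=O(n^{-1/2})$. All bounds are uniform, and the map from $(\hat\kappa_k,\hat\kappa_{k+2})$ to $(\bar\alpha,\bar p)$ is smooth on $(0,\infty)^2$. \qed

\section*{Appendix B. The constant $c_*$}
Let $Q(x)=x^2/2$ for $x\ge0$ and $Q(x)=x^2/4$ for $x<0$. We use the following result on equilibrium measures (\citealp{mhaskar}; \citealp[Chapter I and Section IV.1]{saff}). It holds for any convex, continuously differentiable $Q$ with $Q(x)/\ln|x|\to\infty$ as $|x|\to\infty$. There is a probability measure $\omega$ whose support is an interval $[-a,b]$ and whose potential $L(z)=\int\ln|z-y|\,\omega(dy)$ is continuous on $\mathbb C$. For some constant $\ell$,
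\[
Q-L=\ell\ \text{ on }[-a,b],\qquad Q-L\ge\ell\ \text{ on }\R .
\]
The endpoints satisfy
\begin{equation}\label{mrs}
\int_{-a}^b\frac{Q'(x)\,dx}{\sqrt{(x+a)(b-x)}}=0,\qquad\frac1\pi\int_{-a}^b\frac{xQ'(x)\,dx}{\sqrt{(x+a)(b-x)}}=1 .
\end{equation}

In our case $Q'(x)=(x+x_+)/2$, and the first equation forces $a,b>0$. Parametrize $[-a,b]$ by $x=r(\cos t-\cos t_0)$, $t\in[0,\pi]$, with $t_0\in(0,\pi)$. Then \eqref{mrs} becomes
\[
\sin t_0=(\pi+t_0)\cos t_0,\qquad r^2(\pi+t_0-\sin t_0\cos t_0)=4\pi .
\]
The first equation gives $\pi+t_0=\xi$ and $\cos t_0=(1+\xi^2)^{-1/2}$. The second gives $r^2=4\pi(1+\xi^2)/\xi^3$. Hence $b=r(1-\cos t_0)=2c_*$, with $c_*$ as in \eqref{cstar}.

The next lemma says that $b$ is the rightmost point at which a weighted polynomial can peak. Both parts are standard in weighted potential theory, and we include proofs of the forms used above.

\begin{lemma}\label{poly}
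For $\eta\in(0,b)$, there are $c,C>0$ such that the following hold for all large $K$.
\begin{itemize}
\item[(i)] Every polynomial $P$ of degree at most $K$ satisfies
\[
\sup_{x\ge b+\eta}|P(x)|e^{-KQ(x)}\le e^{-cK}\max_{x\in[-a,b]}|P(x)|e^{-KQ(x)}.
\]
\item[(ii)] There is a polynomial $P$ of degree at most $K$ with $0\le P(x)\le C^K(1+|x|)^K$ on $\R$, such that
\[
P(x)e^{-KQ(x)}\ge1\quad(b-\eta/6\le x\le b),\qquad P(x)e^{-KQ(x)}\le e^{-cK(1+x^2)}\quad(x\le b-\eta).
\]
\end{itemize}
\end{lemma}

\pf{Lemma \ref{poly}} (i) Normalize the maximum on the right to be $1$. The function $\ln|P|-KL$ is subharmonic off $[-a,b]$, bounded above near infinity, and at most $K\ell$ on $[-a,b]$. By the maximum principle, $|P|e^{-KQ}\le e^{-K(Q-L-\ell)}$ on $\R$. On $[b,\infty)$, the function $Q-L-\ell$ is nonnegative and strictly convex, and it vanishes at $b$. It is therefore strictly increasing there, which proves (i).

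(ii) Let $\eta'=\eta/3$ and $m_0=\omega(b-\eta',b]>0$. Let $\omega_1$ be the restriction of $\omega$ to $[-a,b-\eta']$, with potential $L_1$, and put $\ell_1=-\ell-m_0\ln\eta'$. The removed mass lies within $\eta'$ of each point of $[b-\eta',b]$, and at least $2\eta'$ from each $x\le b-\eta$. Hence
\[
L_1-Q\ge\ell_1\ \text{ on }[b-\eta',b],\qquad L_1-Q\le\ell_1-m_0\ln2\ \text{ on }(-\infty,b-\eta].
\]
Choose $\lfloor(1-m_0)K/2\rfloor$ points $y_i\in[-a,b-\eta']$ such that $(2/K)\sum_i\delta_{y_i}\to\omega_1$ weakly, and set
\[
P(x)=e^{-K(\ell_1-m_0/3)}\prod_i(x-y_i)^2 .
\]
The growth bound on $P$ is immediate. On $[b-\eta/6,b]$, the function $K^{-1}\ln P-Q$ converges uniformly to $L_1-Q-\ell_1+m_0/3\ge m_0/3$. This gives the lower bound.

If $x_K\to x$, upper semicontinuity of $\ln|x-y|$ gives $\limsup_K(2/K)\sum_i\ln|x_K-y_i|\le L_1(x)$. As $\ln2>2/3$, it follows that $K^{-1}\ln P-Q\le-m_0/3$ on any fixed compact subset of $(-\infty,b-\eta]$, for large $K$. For sufficiently negative $x$, uniformly in $K$,
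\[
K^{-1}\ln P(x)-Q(x)\le C+\ln(1+|x|)-x^2/4\le-(1+x^2)/8 .
\]
These two estimates give the upper bound. \qed

\end{document}
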